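# Sharp limits of the relaxed generalized Newton iteration method for M- and H₊-matrix complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed generalized Newton (RGN) iteration method of Cao, Shi and Zhu joins the Picard method ($\theta=0$) to the generalized Newton method ($\theta=1$). We study it for $0<\theta<1$ on the equation $(M+I)x-(M-I)|x|=q$, which represents a linear complementarity problem. Both end points are known to converge globally when $M$ is an M-matrix. We show that every $\theta\in(0,1)$ nevertheless produces an attracting cycle for some symmetric $2\times2$ M-matrix and some $q$. We then determine how much relaxation is safe. Fix $g>3/2$, and let $M$ be an M-matrix with diagonal entries at most $g$ and smallest real eigenvalue $\mu$. The method converges globally if $1-\theta\le 4\mu/(2g-3)-O(\mu^2)$. Up to $O(\mu^2)$, this bound is attained by every irreducible M-matrix with constant diagonal $g$ and bipartite graph. For the five-point Laplacian on an $m\times m$ grid, the safe interval below $\theta=1$ therefore has length $8\pi^2/(5(m+1)^2)+O(m^{-4})$. Finally, every $\theta\in(0,1)$ is safe for $H_+$-matrices with diagonal entries at most $1$, and the constant $1$ cannot be increased in this class.

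**Keywords:** generalized absolute value equations; linear complementarity problem; Newton method; relaxation; M-matrix; cycling

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

We consider generalized absolute value equations (GAVE)

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1.1}$$

A main source of such equations is the linear complementarity problem (LCP)

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0; \tag{1.2}$$

see [1–3]. With $z=|x|-x$ and $w=|x|+x$, it becomes

$$(M+I)x-(M-I)|x|=q. \tag{1.3}$$

Cao, Shi and Zhu [4] proposed to solve (1.1) by the relaxed generalized Newton (RGN) iteration method

$$\bigl(A-\theta BD(x^k)\bigr)x^{k+1}=b+(1-\theta)B|x^k|,\qquad D(x)=\operatorname{diag}(\operatorname{sign}x), \tag{1.4}$$

where $\operatorname{sign}0=0$. The choice $\theta=0$ gives the Picard method [5], and $\theta=1$ gives the generalized Newton (GN) method [6]. They proved global convergence when

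$$(1+2\theta)\|A^{-1}\|_2\|B\|_2<1\qquad\text{or}\qquad(1+\theta)\max_x\|(A-\theta BD(x))^{-1}\|_2\|B\|_2<1. \tag{1.5}$$

All their experiments concern (1.3), with tuned parameters between $0.933$ and $1$, and they left the choice of $\theta$ as an open problem. For their first test matrix, the five-point Laplacian, $\|A^{-1}\|_2\|B\|_2>1$, so (1.5) holds for no $\theta$.

Much more is known about the two end points. For $B=I$, the GN method converges if $\|A^{-1}\|_2<1/3$ [7, 8] or $\rho(|A^{-1}|)<1/3$ [9], and for several structured classes [9–11]. On (1.3) it is, apart from the treatment of zero components, the Newton-min or primal-dual active set method. That method converges globally for M-matrices [12, 13]. For P-matrices it converges when $n\le2$ and can cycle when $n\ge3$ [14]. The Picard method on (1.3) is the modulus method, whose convergence and diagonal scaling for $H_+$-matrices are treated in [15, 16]. We know of no comparable result for $0<\theta<1$.

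Since both end points solve every M-matrix problem, one might expect the same of the parameters between them. This paper shows that the expectation is false and determines what holds instead. We call the method *globally convergent* for $(M,\theta)$ if it converges to the solution of (1.3) for every $q$ and every $x^0$. Our results are as follows.

1. For every $\theta\in(0,1)$, global convergence fails for some symmetric M-matrix of order two (Theorem 4.1).

2. Let $g>3/2$, and let $M$ be an M-matrix with diagonal entries at most $g$ and smallest real eigenvalue $\mu$. The method is globally convergent if $0<\theta<1$ and
$$\mu\ge\frac{2g-3}{4}(1-\theta)+C_g(1-\theta)^2$$
(Theorem 3.2). If $M$ is irreducible, with constant diagonal $g$ and bipartite graph, then the method has an attracting cycle for a suitable $q$ whenever
$$\mu\le\frac{2g-3}{4}(1-\theta)-C_g'(1-\theta)^2$$
(Theorem 4.2). The constants depend only on $g$. On the five-point Laplacian, every fixed $\theta\in[0.54,1)$ loses global convergence once the grid is fine enough (Example 4.2).

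3. For $H_+$-matrices with diagonal entries at most $1$, the method is globally convergent for all $\theta\in(0,1)$ (Theorem 3.1). Thus a row scaling removes the difficulty. No larger bound on the diagonal has this property (Theorem 4.3).

Section 2 rewrites the iteration componentwise. Section 3 proves the convergence theorems, and Section 4 constructs the examples that limit them. Section 5 concludes the paper.

## 2. The RGN iteration method for the LCP

From now on $A=M+I$, $B=M-I$, $b=q$, and

$$0<\theta<1,\qquad \eta=\frac{1-\theta}{2}\in\Bigl(0,\frac12\Bigr).$$

All M-matrices are nonsingular. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. An *$H_+$-matrix* is a matrix with positive diagonal whose comparison matrix is an M-matrix. Every M-matrix is an $H_+$-matrix.

For a matrix with positive diagonal and a number $g\ge\max\{1,m_{11},\dots,m_{nn}\}$, write

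$$h=1/g,\qquad M=g(I-P). \tag{2.1}$$

Then $\langle M\rangle=g(I-|P|)$, so $M$ is an $H_+$-matrix exactly when the spectral radius $\rho(|P|)$ is less than $1$. If $M$ is an M-matrix with smallest real eigenvalue $\mu$, then $P\ge0$ and $\rho(P)=1-\mu/g$; see [17].

The first lemma collects consequences of the classical diagonal stability of $H_+$-matrices [1].

**Lemma 2.1.** *Let $M$ be an $H_+$-matrix.*

*(i) Equation (1.3) has a unique solution $x^*$. The RGN iterates are well defined and bounded.*

*(ii) If the iterates converge, then they converge R-linearly to $x^*$.*

*(iii) A periodic orbit without zero components attracts all nearby starting vectors and persists under small changes of $q$.*

*Proof.* Choose positive vectors $\xi,\zeta$ with $\langle M\rangle\xi>0$ and $\langle M\rangle^T\zeta>0$, and put $W=\operatorname{diag}(\zeta_i/\xi_i)$. The symmetric matrix $W\langle M\rangle+\langle M\rangle^TW$ has nonpositive off-diagonal entries and maps $\xi$ to a positive vector. It is therefore positive definite. In the norm $\|x\|=(x^TWx)^{1/2}$,

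$$\|Ax\|^2-\|Bx\|^2=4x^TWMx\ge4|x|^TW\langle M\rangle|x|>0\qquad(x\ne0).$$

Hence $A$ is nonsingular and $S=A^{-1}B=BA^{-1}$ has norm $\varrho<1$. The Picard map is a contraction, which gives the unique solution.

With $D=D(x^k)$, the step (1.4) reads

$$x^{k+1}=J_Dx^k+(A-\theta BD)^{-1}q,\qquad J_D=(1-\theta)(I-\theta SD)^{-1}SD,$$

where $\|J_D\|\le(1-\theta)\varrho/(1-\theta\varrho)<1$. There are finitely many $D$, so (i) follows.

By (1.4), $Ax^{k+1}-B|x^k|-q=\theta BD(x^k)(x^{k+1}-x^k)$, so any limit equals $x^*$. In that case $D(x^k)x^*=|x^*|$ for large $k$, and $x^{k+1}-x^*=J_D(x^k-x^*)$. This proves (ii).

Near a point of a $p$-periodic orbit without zero components, $p$ steps of the method form an affine contraction whose constant term is linear in $q$. This proves (iii). □

We say that the method has an *attracting $p$-cycle* for $(M,\theta)$ if, for some $q$, it has an orbit of least period $p\ge2$ without zero components. By Lemma 2.1(iii), it then fails to converge for a nonempty open set of pairs $(q,x^0)$.

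With a real sequence $v=(v_k)_{k\ge0}$ we associate three sequences, defined for $k\ge1$ by

$$z_k=\begin{cases}(1-\eta)v_k+\eta v_{k-1},&v_{k-1}>0,\\ v_k/2,&v_{k-1}=0,\\ \eta(v_k-v_{k-1}),&v_{k-1}<0,\end{cases}\qquad w_k=z_k-v_k,\qquad u_k=z_k-hw_k. \tag{2.2}$$

Multiplying $v$ by a positive number multiplies $z,w,u$ by the same number. For sequences of vectors we apply (2.2) to each component and write the index $k$ as a superscript.

**Lemma 2.2.** *Put $v^k=-2x^k$. The sequence $(x^k)$ satisfies (1.4) if and only if, for all $k\ge1$,*

$$z^k-v^k=Mz^k+q,\qquad\text{or equivalently}\qquad u^k=Pz^k-hq. \tag{2.3}$$

*Proof.* Let $y^k=D(x^{k-1})(\theta x^k+(1-\theta)x^{k-1})$. Then (1.4) says that $(M+I)x^k-(M-I)y^k=q$, that is,

$$y^k+x^k=M(y^k-x^k)+q.$$

In each of the three cases of (2.2), $y^k-x^k=z^k$. Hence $y^k+x^k=z^k-v^k$. The second form of (2.3) follows from (2.1). □

## 3. Convergence analysis

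In (2.3), the nonlinear passage from $u$ to $z$ acts on each component separately, and the components are coupled only through $P$. We bound the amount by which this passage can enlarge the fluctuations of a sequence. For a bounded real sequence $f$, let

$$\operatorname{osc}f=\limsup f_k-\liminf f_k .$$

### 3.1. The case of H₊-matrices with diagonal at most one

**Theorem 3.1.** *Let $M$ be an $H_+$-matrix with $m_{ii}\le1$ for all $i$. Then the RGN method is globally convergent for every $\theta\in(0,1)$.*

*Proof.* Take $g=1$, so that $u=v$. We claim that $\operatorname{osc}z\le\operatorname{osc}v$ for every bounded real sequence $v$. Let $\alpha=\liminf v_k$ and $\beta=\limsup v_k$.

If $\alpha>0$, then $z_k$ is eventually a convex combination of $v_{k-1}$ and $v_k$. If $\beta<0$, then $\operatorname{osc}z\le2\eta\operatorname{osc}v$. If $\alpha\le0\le\beta$, then (2.2) shows that all limit points of $z$ lie in

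$$\bigl[(1-\eta)\alpha,\ \max\{\beta,\eta(\beta-\alpha)\}\bigr].$$

This interval has length at most $\beta-\alpha$, and the claim follows.

The RGN iterates are bounded by Lemma 2.1. Let $\nu_i$ be the oscillation of $(z_i^k)_k$. The claim and (2.3) give $0\le\nu\le|P|\nu$. Since $\rho(|P|)<1$, we obtain $\nu=0$. Thus $z^k$ converges, and so does $v^k=z^k-Mz^k-q$. Lemma 2.1(ii) completes the proof. □

Applying Theorem 3.1 to $\Omega^{-1}M$ and $\Omega^{-1}q$ gives the following result. The scaling is the one used for modulus-based methods in [16].

**Corollary 3.1.** *Let $M$ be an $H_+$-matrix, and let $\Omega$ be diagonal with $\Omega_{ii}\ge m_{ii}$. For every $\theta\in(0,1)$, the RGN method applied to*

$$(M+\Omega)x-(M-\Omega)|x|=q$$

*converges R-linearly from every starting vector. Its limit $x^*$ gives the solution $z=|x^*|-x^*$ of (1.2).*

### 3.2. The case of M-matrices

For $g>1$ the passage from $u$ to $z$ can increase the oscillation. To obtain the sharp growth factor, we also measure the largest decrease of a sequence in one step, and we add corrections of order $\eta$. For a bounded real sequence $f$, put

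$$\begin{aligned}
F_k(f)&=f_k-f_{k+1}+\tfrac12h\eta(f_k-f_{k-1}),&\quad F(f)&=\limsup F_k(f),\\
U_k(f)&=f_k+\eta(f_{k-1}-f_k),&U(f)&=\limsup U_k(f),\\
L_k(f)&=f_k-g\eta(f_{k-1}-f_k),&L(f)&=\liminf L_k(f).
\end{aligned}$$

Let $G=U-L$. Then

$$|G(f)-\operatorname{osc}f|\le(1+g)\eta\operatorname{osc}f. \tag{3.1}$$

For a constant $K>0$ with $K\eta<1$, define

$$N(f)=\max\{F(f),\ (1-K\eta)G(f)\}.$$

This functional is subadditive and positively homogeneous. It depends only on the tail of $f$, and it is unchanged when a constant is added to $f$.

**Lemma 3.1.** *Let $g\ge1$ and $\lambda=\max\{0,1-3h/2\}$. There are positive constants $K,C,\eta_0$, depending only on $g$, with the following property. If $0<\eta\le\eta_0$, then $N(f)\ge\frac14\operatorname{osc}f$ for all bounded $f$, and*

$$N(z)\le(1+\lambda\eta+C\eta^2)\,N(u) \tag{3.2}$$

*for every bounded real sequence $v$.*

*Proof.* We choose $K$ in Step 4. We take $\eta_0$ small enough that $K\eta_0\le\frac12$ and $(1+g)\eta_0\le\frac12$, and decrease it further as needed. The first assertion then follows from (3.1).

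By homogeneity, it suffices to assume $N(u)<1$ and prove $N(z)\le1+\lambda\eta+C\eta^2$. The assumption gives $\operatorname{osc}u\le4$, and $F_k(u)<1$ for large $k$.

All indices below are sufficiently large. Since $\eta>0$ is fixed, terms that tend to zero with the index are absorbed in $O(\eta^2)$. The constants in $O(\cdot)$ depend only on $g$. In Steps 1–4 they do not involve $K$.

*Step 1: the size of $v$.* Let

$$\sigma_k=\tfrac12(1+\operatorname{sign}v_k),\qquad \kappa_k=h+(1-h)\sigma_k\in[h,1].$$

By (2.2), both $|z_k-\sigma_{k-1}v_k|$ and $|u_k-\kappa_{k-1}v_k|$ are at most $\eta|v_k-v_{k-1}|$.

The sequence $(\kappa_{k-1}v_k)$ has oscillation at least $h\operatorname{osc}v$. Indeed, either $v$ eventually has one strict sign, so that $\kappa_k$ is eventually constant, or $\liminf v_k\le0\le\limsup v_k$. Therefore $(h-2\eta)\operatorname{osc}v\le4$.

In the second case this gives $v_k=O(1)$. In the first case, adding a constant to $v$ without changing its eventual sign changes the tails of $z$ and $u$ only by constants. So we may assume $v_k=O(1)$ in both cases. Then

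$$z_k=\sigma_{k-1}v_k+O(\eta),\quad w_k=-(1-\sigma_{k-1})v_k+O(\eta),\quad u_k=\kappa_{k-1}v_k+O(\eta). \tag{3.3}$$

We shall use $z=u+hw$ repeatedly.

*Step 2: a rough bound for $F$.* From (3.3),

$$\begin{aligned}
F_k(z)&\le O(\eta)&&\text{if }v_k<0,\\
F_k(z)&=F_k(u)/(1+h)+O(\eta)&&\text{if }v_k=0,\\
F_k(z)&=F_k(u)-h(1-\sigma_{k-1})v_k+O(\eta)&&\text{if }v_k>0.
\end{aligned} \tag{3.4}$$

In particular, $z_k-z_{k+1}\le1+O(\eta)$. If $v_k\ge0$, then $z_k\ge-O(\eta)$, and if $v_k<0$, then $z_{k+1}=O(\eta)$. In both cases $z_{k+1}\ge-1-O(\eta)$. Hence

$$L(z)\ge-1-O(\eta). \tag{3.5}$$

*Step 3: the lower limit.* We show that

$$L(z)\ge L(u)-O(\eta^2). \tag{3.6}$$

There are arbitrarily large $k$ with $L_k(z)\le L(z)+\eta^2$. For these, $z_{k-1}\ge z_k-O(\eta)$. One of the following three cases occurs for infinitely many such $k$.

(a) $v_{k-1}>0$. Then $w_k=\eta(v_{k-1}-v_k)=O(\eta)$ and $w_{k-1}\le O(\eta)$. Thus

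$$v_{k-1}-v_k=z_{k-1}-z_k-w_{k-1}+w_k\ge-O(\eta),$$

and so $w_k\ge-O(\eta^2)$. It follows that $L_k(w)=(1+g\eta)w_k-g\eta w_{k-1}\ge-O(\eta^2)$, which gives (3.6).

(b) $v_{k-1}=0>v_k$. Then $w_k>0$ and $w_{k-1}=O(\eta)$. Again $L_k(w)\ge-O(\eta^2)$.

(c) $v_{k-1}<0$, or $v_{k-1}=0\le v_k$. Here $\alpha=-\liminf v_j$ is nonnegative. We have $z_k\ge\eta\min\{v_k,0\}$ and $z_{k-1}\le O(\eta)$, so

$$L(z)\ge-2\eta\alpha-O(\eta^2).$$

There are arbitrarily large $j$ with $v_j\le\min\{0,-\alpha+\eta^2\}$. Write $t^\pm=\max\{\pm t,0\}$. For such $j$, (2.2) and (3.3) give

$$u_j\le hv_j+\eta|v_{j-1}|,\qquad u_{j-1}\ge hv_{j-1}^+-v_{j-1}^--O(\eta).$$

Since $gh=1$,

$$L_j(u)\le hv_j+(1+g)\eta v_{j-1}^-+O(\eta^2)\le-\bigl(h-(1+g)\eta\bigr)\alpha+O(\eta^2).$$

For $(3+g)\eta\le h$ this yields $L(u)\le-2\eta\alpha+O(\eta^2)$, and (3.6) follows.

*Step 4: the upper limit and the choice of $K$.* There are arbitrarily large $k$ with $U_k(z)\ge U(z)-\eta^2$. For these, $z_{k-1}\le z_k+O(\eta)$.

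If $v_{k-1}>0$, then (2.2) gives $U_k(w)=\eta(z_{k-1}-z_k)\le O(\eta^2)$. If $v_{k-1}=0\le v_k$, then $w_k\le0$ and $w_{k-1}=O(\eta)$, so again $U_k(w)\le O(\eta^2)$. If one of these cases occurs infinitely often, then $U(z)\le U(u)+O(\eta^2)$. By (3.6), $G(z)\le G(u)+O(\eta^2)$.

Otherwise $v_{k-1}<0$ or $v_{k-1}=0>v_k$ for all large such $k$. Then $z_k\le O(\eta)$, and so $U(z)\le O(\eta)$. By (3.5), $G(z)\le1+K_0\eta$ for a constant $K_0>0$ depending only on $g$.

Choose $K=K_0$. In both situations,

$$(1-K\eta)G(z)\le1+O(\eta^2). \tag{3.7}$$

*Step 5: the sharp bound for $F$.* Now that $K$ is fixed, $N(u)<1$ and (3.1) imply $\operatorname{osc}u\le1+O(\eta)$.

We need only consider indices with $F_k(z)\ge1$. For these, (3.4) shows that

$$a:=v_k>0,\qquad(1-\sigma_{k-1})a=O(\eta),\qquad F_k(u)=1+O(\eta).$$

Hence $w_k=O(\eta)$ and $u_k=a+O(\eta)$, while $u_{k+1}$ and $v_{k+1}$ both equal $a-1+O(\eta)$. The bound on $\operatorname{osc}u$ now gives

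$$a-1-O(\eta)\le u_j\le a+O(\eta),\qquad j=k-2,\ k-1. \tag{3.8}$$

Put $p=v_{k-1}$, $\sigma=\sigma_{k-2}$ and $\kappa=\kappa_{k-2}$. We have $w_{k+1}=\eta(a-v_{k+1})=\eta+O(\eta^2)$. In each case of (2.2), $w_k\le\eta(|p|-a)$. Using (3.3) for $w_{k-1}$, we obtain

$$F_k(z)-F_k(u)=hF_k(w)\le\eta\Gamma+O(\eta^2),\qquad\Gamma=h\Bigl(|p|+\frac h2(1-\sigma)p-a-1\Bigr).$$

We estimate $\Gamma$ using (3.8) and $u_{k-1}=\kappa p+O(\eta)$.

If $p>0$ and $\sigma=1$, then $p\le a+O(\eta)$, so $\Gamma\le-h+O(\eta)$.

If $p>0$ and $\sigma<1$, then $v_{k-2}\le0$ and $u_{k-2}\le O(\eta)$, so $a\le1+O(\eta)$. Also $hp\le a+O(\eta)$. Therefore

$$\Gamma\le\Bigl(1+\frac h2\Bigr)a-ha-h+O(\eta)\le1-\frac{3h}2+O(\eta).$$

If $p\le0$, then $\kappa|p|\le1+O(\eta)$, and

$$\Gamma\le\frac{h\bigl(1-\frac h2(1-\sigma)\bigr)}{h+(1-h)\sigma}-h+O(\eta).$$

The fraction is monotone in $\sigma\in[0,1]$, with end values $1-h/2$ and $h$.

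In all three cases $\Gamma\le\lambda+O(\eta)$. Thus $F(z)\le1+\lambda\eta+O(\eta^2)$, which together with (3.7) proves (3.2). □

**Theorem 3.2.** *For every $g\ge1$ there is a constant $C_g>0$ with the following property. Let $M$ be an M-matrix of any order, with diagonal entries at most $g$ and smallest real eigenvalue $\mu$. If $0<\theta<1$ and*

$$\mu\ge\frac{\max\{2g-3,0\}}4(1-\theta)+C_g(1-\theta)^2, \tag{3.9}$$

*then the RGN method is globally convergent.*

*Proof.* Take $C_g=\frac g4\max\{C,\eta_0^{-2}\}$. Since $\mu\le g$, condition (3.9) implies $\eta\le\eta_0$ and

$$\gamma:=1+\lambda\eta+C\eta^2\le1+\mu/g.$$

The iterates are bounded by Lemma 2.1. Let $\nu_i$ be the value of $N$ on the sequence $(z_i^k)_k$. Since $P\ge0$, Lemma 3.1 and (2.3) give $0\le\nu\le\gamma P\nu$. But $\gamma\rho(P)\le1-\mu^2/g^2<1$, so $\nu=0$. Hence $z^k$ converges, and we conclude as in Theorem 3.1. □

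## 4. Examples of nonconvergence

### 4.1. Symmetric M-matrices of order two

**Lemma 4.1.** *Let $t_1,t_2\ge0$ and $\ell>0$, and suppose that*

$$M=\begin{bmatrix}1+t_1&-\ell\\-\ell&1+t_2\end{bmatrix}$$

*is positive definite. Put $s=\ell^2-t_1t_2$ and*

$$\begin{aligned}
c&=1+(t_1+t_2)(1-\eta)-s(1-2\eta+2\eta^2),\\
d&=\eta\bigl[s(1-3\eta)+t_1-t_2\bigr],\\
E&=d\bigl[s(1-\eta)^2-t_1(1-\eta)+t_2\eta\bigr]-c\bigl[1+2t_2\eta-s\eta(1-\eta)\bigr].
\end{aligned}$$

*If $0<d\le2c$ and $E>0$, then the RGN method has an attracting 3-cycle.*

*Proof.* We seek two 3-periodic real sequences $v,v'$, one for each component. At $k=1,2,3$ they will have the sign patterns $(+,+,-)$ and $(-,+,-)$. Let $z,z'$ be the associated sequences (2.2), and write $f\simeq f'$ when $f-f'$ is constant.

Equation (2.3) holds for some $q$ if and only if $v\simeq\ell z'-t_1z$ and $v'\simeq\ell z-t_2z'$. Equivalently,

$$z\simeq Z:=\frac{v'+t_2z'}{\ell},\qquad v\simeq V:=\frac{sz'-t_1v'}{\ell}. \tag{4.1}$$

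Take $v'=(-c,\delta,-d')$ with $\delta,d'>0$. Then

$$z'=\bigl(\eta(d'-c),\ \eta(c+\delta),\ \eta\delta-(1-\eta)d'\bigr),$$

which determines $Z$ and $V$. Define

$$\varepsilon=(1-\eta)(V_2-V_3)-(Z_2-Z_1),\qquad v_k=V_k-V_3-\varepsilon.$$

Then $v\simeq V$ and

$$v_3=-\varepsilon,\qquad(1-\eta)v_2+\eta v_3=Z_2-Z_1. \tag{4.2}$$

If $v$ has the pattern $(+,+,-)$, then (2.2) and (4.2) give $z_2-z_1=Z_2-Z_1$. The remaining requirement $z_2-z_3=Z_2-Z_3$ becomes

$$(Z_2-Z_3)-(1-\eta)(V_2-V_3)+\eta(V_2-V_1)=0. \tag{4.3}$$

All these expressions are affine in $(\delta,d')$. At $\delta=0$,

$$\begin{aligned}
\ell(Z_2-Z_3)&=d'+t_2\bigl(\eta c+(1-\eta)d'\bigr),&\quad\ell(Z_2-Z_1)&=c+t_2\eta(2c-d'),\\
\ell(V_2-V_3)&=s\bigl(\eta c+(1-\eta)d'\bigr)-t_1d',&\ell(V_2-V_1)&=s\eta(2c-d')-t_1c.
\end{aligned}$$

Substitution shows that the left side of (4.3) is then $c(d'-d)/\ell$. Since $c>0$, equation (4.3) has a solution $d'=d+O(\delta)$, which is positive for small $\delta>0$. By continuity, it remains to check the strict sign pattern of $v$ at $\delta=0$, $d'=d$.

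At that point $\ell\varepsilon=E>0$, so $v_3<0$. Since $d\le2c$, we have $Z_2-Z_1>0$, and (4.2) gives $v_2>Z_2-Z_1>0$. Finally,

$$\ell v_1=\ell v_2-\ell(V_2-V_1)>(1+t_1)c-(s-t_2)\eta(2c-d)>0,$$

because $0\le\eta(2c-d)<c$ and $s-t_2=1+t_1-\det M<1+t_1$. □

**Theorem 4.1.** *For every $\theta\in(0,1)$ there is a symmetric M-matrix of order two for which the RGN method has an attracting 3-cycle.*

*Proof.* Let $t=1/(\eta(1-\eta)\theta)$, and take

$$t_1=(2-\eta)t,\qquad t_2=(1-\eta)t,\qquad\ell=\sqrt{t_1t_2+t_1+t_2}.$$

Then $\det M=1$ and $s=(3-2\eta)t$. Using $\theta=1-2\eta$, we find

$$c=1+\eta\theta(3-2\eta)t,\qquad d=\eta\theta(4-3\eta)t,$$

so $0<d<2c$. The first bracket in $E$ equals $(1-\eta)^2\theta t>0$. The second equals $1-\eta(1-\eta)\theta t=0$. Hence $E>0$, and Lemma 4.1 applies. □

**Example 4.1.** An instance with integer data is

$$M=\begin{bmatrix}10&-7\\-7&5\end{bmatrix},\qquad q=\begin{bmatrix}-3686\\2864\end{bmatrix}.$$

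For $\theta=1/2$, substitution in (1.4) verifies the cycle

$$\begin{bmatrix}-491\\418\end{bmatrix}\to\begin{bmatrix}-191\\-6\end{bmatrix}\to\begin{bmatrix}29\\314\end{bmatrix}\to\begin{bmatrix}-491\\418\end{bmatrix}.$$

### 4.2. Sharpness of Theorem 3.2

A matrix has a *bipartite graph* if its indices split into two classes such that every nonzero off-diagonal entry joins different classes. For $g>3/2$, let $\mathcal M_g$ be the set of irreducible M-matrices of order at least two that have a bipartite graph and all diagonal entries equal to $g$. Symmetry is not required.

**Theorem 4.2.** *Let $M\in\mathcal M_g$ have smallest real eigenvalue $\mu$, and put $s=(1-\mu)(2g-1-\mu)$. The RGN method has an attracting 3-cycle if $\mu<1$, $1/3<\theta<1$ and*

$$\eta(1-\eta)\bigl[(3g-4)s-4(g-1)^2-\eta(2-\eta)s^2\bigr]>\mu(2g-\mu). \tag{4.4}$$

*In particular, there is a constant $C_g'>0$, depending only on $g$, such that it has an attracting 3-cycle whenever*

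$$\mu\le\frac{2g-3}4(1-\theta)-C_g'(1-\theta)^2. \tag{4.5}$$

*Proof.* Apply Lemma 4.1 with $t_1=t_2=g-1$ and $\ell=g-\mu$. The resulting matrix of order two has determinant $\Delta=\mu(2g-\mu)=2g-1-s>0$, and $s>0$ is the number defined in that lemma. Since $\eta<1/3$,

$$c=\eta+(1-\eta)\Delta+s\eta(1-2\eta)>s\eta(1-3\eta)=d>0.$$

Expanding $E$ gives the left side of (4.4) minus its right side. Thus this matrix has a 3-cycle $(v_k,v_k')$ without zero components, for some right-hand side $(\hat q_1,\hat q_2)$.

Let $I_1,I_2$ be the two index classes of $M$. By the Perron–Frobenius theorem, there is a vector $\varphi>0$ with $(gI-M)\varphi=\ell\varphi$. Define

$$(v_i^k,q_i)=\begin{cases}\varphi_i\,(v_k,\hat q_1),&i\in I_1,\\ \varphi_i\,(v_k',\hat q_2),&i\in I_2.\end{cases}$$

By the homogeneity of (2.2), $z_i^k$ equals $\varphi_iz_k$ on $I_1$ and $\varphi_iz_k'$ on $I_2$. Therefore $(Mz^k)_i$ equals $\varphi_i(gz_k-\ell z_k')$ on $I_1$ and $\varphi_i(gz_k'-\ell z_k)$ on $I_2$. So (2.3) holds, and we have an attracting 3-cycle for $M$.

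Now suppose that (4.5) holds. Since $\mu>0$, a large $C_g'$ forces $\eta$ to be small, and $\mu=O(\eta)$. In particular $\mu<1$ and $\theta>1/3$. The left side of (4.4) is $g(2g-3)\eta+O(\eta^2)$, with a constant independent of $C_g'$. The right side is at most

$$2g\mu\le g(2g-3)\eta-8gC_g'\eta^2 .$$

Hence (4.4) holds when $C_g'$ is large enough. □

Let $\omega(M)$ be the largest $\omega\in[0,1]$ such that the RGN method is globally convergent for all $\theta\in(1-\omega,1)$.

**Corollary 4.1.** *Fix $g>3/2$. Uniformly over $M\in\mathcal M_g$,*

$$\omega(M)=\frac{4\mu}{2g-3}+O(\mu^2)\qquad\text{as }\mu\to0.$$

*Proof.* Put $a=(2g-3)/4$. Condition (3.9) holds whenever $0<1-\theta\le\mu/a-C_g\mu^2/a^3$. For small $\mu$, condition (4.5) holds at $1-\theta=\mu/a+4C_g'\mu^2/a^3$. □

**Example 4.2.** Let $T=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ with $m\ge2$, and let $M_m=I\otimes T+T\otimes I$. This five-point Laplacian is the unshifted matrix of [4, Example 4.1]. It belongs to $\mathcal M_4$, and $\mu=4-4\cos\frac\pi{m+1}$. Corollary 4.1 gives

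$$\omega(M_m)=\frac{8\pi^2}{5(m+1)^2}+O(m^{-4}).$$

Condition (4.4) becomes

$$\eta(1-\eta)\bigl[8s-36-\eta(2-\eta)s^2\bigr]>7-s,\qquad s=7-16\sin^2\frac\pi{m+1}. \tag{4.6}$$

As $m\to\infty$, it tends to $49\eta(2-\eta)<20$. Thus every fixed $\theta$ with

$$0.5386\ldots=\frac{2\sqrt{29}}7-1<\theta<1$$

gives an attracting 3-cycle on all sufficiently fine grids.

Table 1 lists cycling parameters for the four grid sizes used in [4]. For these sizes the left side of (4.6) is concave on $0\le\eta\le1/4$, so each interval is verified by checking its end points.

**Table 1.** Parameters for which the RGN method has an attracting 3-cycle for $M_m$.

| $m$ | 30 | 60 | 90 | 120 |
|---|---|---|---|---|
| Cycle for every $\theta$ in | $[0.58,\,0.981]$ | $[0.55,\,0.9956]$ | $[0.55,\,0.998]$ | $[0.55,\,0.9989]$ |
| First-order threshold $1-4\mu/5$ | $0.98358$ | $0.99576$ | $0.99809$ | $0.99892$ |

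**Remark 4.1.** These cycles use the right-hand sides and starting vectors constructed in Theorem 4.2. They do not conflict with the runs reported in [4], which use one particular $q$ for each matrix and $x^0=0$. By Corollary 3.1, replacing $M_m\pm I$ with $M_m\pm4I$ restores global convergence for every $m$ and every $\theta\in(0,1)$.

### 4.3. Sharpness of Theorem 3.1

The last construction uses circulant matrices, as do the cycles of the unrelaxed method in [7, 14].

**Theorem 4.3.** *For every $g>1$ there is $\theta_g\in(0,1)$ with the following property. For each $\theta\in(\theta_g,1)$, the RGN method has an attracting 5-cycle for some $H_+$-matrix of order ten whose diagonal entries all equal $g$.*

*Proof.* Identify 5-periodic sequences with vectors in $\mathbb R^5$, and take

$$\begin{aligned}
v&=\bigl(1-2h\eta,\ \ 1,\ \ 1-g\eta,\ \ -\eta^2,\ \ (g^2+2g-2)\eta\bigr),\\
v'&=\bigl(g-(g^2+2)\eta,\ \ 1+(2-g-h)\eta,\ \ 1-g\eta,\ \ h\eta,\ \ -\eta^2\bigr).
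\end{aligned}$$

For small $\eta$, their sign patterns are $(+,+,+,-,+)$ and $(+,+,+,+,-)$. Up to errors $O(\eta^2)$, formula (2.2) gives

$$\begin{aligned}
z&=\bigl(1-(1+2h)\eta,\ \ 1,\ \ 1-g\eta,\ \ \eta,\ \ 0\bigr),\\
z'&=\bigl(g\eta,\ \ 1+(1-h)\eta,\ \ 1-g\eta,\ \ (1+h)\eta,\ \ 0\bigr),\\
u&=\bigl(1-(1+h)\eta,\ \ 1,\ \ 1-g\eta,\ \ (1-h)\eta,\ \ (g+2-2h)\eta\bigr),\\
u'&=\bigl(1-(1+2h)\eta,\ \ 1,\ \ 1-g\eta,\ \ \eta,\ \ 0\bigr).
\end{aligned}$$

Let $\Pi$ be the cyclic shift $(\Pi f)_k=f_{k+1}$, let $\mathbf 1$ be the vector of ones, and put $\beta=1-2(1-h)\eta$. Comparing entries, we obtain

$$u=\mathbf 1-\beta\Pi^3z'+O(\eta^2),\qquad u'=z+O(\eta^2). \tag{4.7}$$

As $\eta\to0$, the vectors $z$ and $z'$ tend to $(1,1,1,0,0)$ and $(0,1,1,0,0)$. The five cyclic shifts of each limit form a basis of $\mathbb R^5$, because neither $1+\zeta+\zeta^2$ nor $1+\zeta$ vanishes at a fifth root of unity. For small $\eta$, the two remainders in (4.7) are therefore combinations of shifts of $z'$ and of $z$, respectively, with coefficients $O(\eta^2)$. Hence there are real circulant matrices

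$$P_1=-\beta\Pi^3+O(\eta^2),\qquad P_2=I+O(\eta^2)$$

for which $u=\mathbf 1+P_1z'$ and $u'=P_2z$ hold exactly.

Set

$$P=\begin{bmatrix}0&P_1\\P_2&0\end{bmatrix},\qquad M=g(I-P),\qquad q=-g\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad v^k=\begin{bmatrix}\Pi^kv\\\Pi^kv'\end{bmatrix}.$$

Circulant matrices commute with $\Pi$, so (2.3) holds. The orbit has period five and no zero components. Since $h<1$,

$$\rho(|P|)^2\le\|P_1\|_\infty\|P_2\|_\infty=1-2(1-h)\eta+O(\eta^2)<1$$

for small $\eta$. Thus $M$ is an $H_+$-matrix with constant diagonal $g$. □

## 5. Conclusion

On the equation (1.3), the RGN iteration method does not inherit the global convergence of the two methods that it joins. No $\theta\in(0,1)$ works for all symmetric M-matrices, even of order two. For irreducible M-matrices with bipartite graph and constant diagonal $g>3/2$, the safe interval below $\theta=1$ has length $4\mu/(2g-3)+O(\mu^2)$. Scaling the diagonal to at most $1$ makes every $\theta\in(0,1)$ safe for all $H_+$-matrices, and no larger bound does so.

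Several questions remain. We have not determined the second-order term of $\omega(M)$. We do not know whether an M-matrix whose largest diagonal entry lies in $(1,3/2]$ can produce a cycle. Over-relaxation $\theta>1$, and the indefinite and copositive test problems of [4], lie outside the present analysis.
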